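# Exponentially Accurate Monte Carlo Couplings in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling Monte Carlo samples can reduce variance without introducing bias. The couplings known to work with few samples in high dimensions depend on symmetry or product structure. We show that Lipschitz regularity is enough. Let $\eta$ be a Gaussian distribution or a contraction of one, and let $\mathcal V$ be any linear space of functions satisfying $\mathrm{Lip}(f)^2\le L\,\mathrm{Var}_\eta(f)$. We construct $m$ samples, each distributed exactly as $\eta$, whose average improves on the i.i.d. mean squared error by a factor $Ce^{-cm/L}$ throughout $\mathcal V$. The constants are universal. If $\mathcal V$ has dimension $N$, then $O(L\log(NL))$ samples integrate all of $\mathcal V$ exactly with high probability. In $\mathbb R^d$, the ratio $L$ can be of order $N/d$, so far fewer samples than integrands are needed. We deduce general bounds for $K$-optimal and minimax couplings. We also obtain exact unbiased rules of nearly optimal size for polynomials under well-conditioned log-concave distributions, and for Gaussian Gram matrices.

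## 1 Introduction and related work

When evaluating an integrand costs much more than drawing a sample, it pays to choose the joint law of the samples carefully. An antithetic pair from a symmetric distribution on $\mathbb R^d$ integrates all $d$ linear functions exactly (Hammersley and Morton, 1956). A random orthonormal basis integrates all quadratic forms on the sphere exactly, a space of dimension about $d^2/2$. Orthogonal samples are now standard in kernel approximation (Yu et al., 2016). In both examples, $m$ samples satisfy on the order of $md$ constraints.

Rowland et al. (2018) turned the choice of coupling into an optimisation problem. They defined *$K$-optimal* and *minimax* couplings, with the high-dimensional, low-sample regime in mind. They solved restricted cases for isotropic distributions and left the general problem open. Later work has found further couplings for isotropic targets (Reid et al., 2023, 2025). We ask what couplings can achieve when neither the target nor the integrands have any symmetry.

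Existing general methods need about one sample per integrand. For an $N$-dimensional space, Tchakaloff (1957) gives an exact weighted rule with $N+1$ nodes, and Ermakov and Zolotukhin (1960) give an unbiased one with signed weights. The general equal-weight bounds of Kane (2015) are larger. Guarantees for kernel quadrature with $m$ nodes depend on the spectrum beyond an index of at most about $m$ (Bach, 2017; Belhadji et al., 2019; Hayakawa et al., 2022). Vector balancing gives mean squared errors of order $m^{-2}$, up to logarithms, times the squared norm of the features (Bansal et al., 2018; Dwivedi and Mackey, 2024). For $N$ orthonormal features, this beats independent sampling only once $m\gtrsim N$.

Smaller rules are known for polynomials on spheres and product spaces, through algebraic constructions (Kuperberg, 2006; Dillon, 2025; Bondarenko and Mitin, 2026). Some assumption is necessary, since there are measures that need almost all of Tchakaloff's nodes (di Dio and Kummer, 2021).

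Our contributions are as follows. The main text gives statements and a sketch of the construction, and full proofs are in the Appendix.

- We prove that couplings reduce variance exponentially on any space of Lipschitz integrands. The rate depends on a single ratio $L$, and on neither the dimension of the samples nor that of the space. The threshold $m\approx L$ is sharp up to a logarithm.
- We bound the $K$-optimal and minimax objectives for general kernels. The sample size is governed by the slopes of the integrands, where earlier bounds use their values.
- For well-conditioned log-concave distributions, we give unbiased equal-weight rules that are exact in degree $k$ with $O(d^{k-1}\log d)$ samples. Tchakaloff's bound has order $d^k$, and the exponent $k-1$ is optimal even for deterministic weighted rules.
- We show that $O(n\log n)$ coupled random Fourier features can reproduce exactly the Gaussian Gram matrix of $n=O(d)$ well-spread points.

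The proof builds on several known ideas. Embedding summands in Brownian martingales and concentrating their total covariance follows Eldan et al. (2020). We also use Song's observation that a martingale with bounded covariance rate is an average of two Gaussians (see Hua et al., 2026, Lemma 2.3). Couplings with a constant sum are studied under the name of joint mixability (Wang, 2015). The new steps are a staggered schedule that keeps the covariance rate nondegenerate, and a cyclic exchange that cancels the start-up error without changing any marginal.

## 2 Couplings for Lipschitz function classes

A *coupling* of $m$ samples from $\eta$ is a joint law of $(X_1,\dots,X_m)$ under which each $X_i\sim\eta$. Write
$$I_f=\int f\,d\eta,\qquad \widehat I_f=\frac1m\sum_{i=1}^m f(X_i),\qquad \mathrm{MSE}(f)=\mathbb E(\widehat I_f-I_f)^2 .$$
Every coupling is unbiased, and independent samples give $\mathrm{MSE}(f)=\mathrm{Var}_\eta(f)/m$. The letters $c,C$ denote positive universal constants unless a dependence is stated.

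### 2.1 Exponential variance reduction

**Definition 2.1.** A distribution is a *Gaussian contraction* if it is the image of a standard Gaussian, in some finite dimension, under a 1-Lipschitz map.

Examples include the uniform distribution on $[0,1]^d$ and, after rescaling, the output of any Lipschitz generator with Gaussian input. By the contraction theorem of Caffarelli (2000), every density $e^{-U}$ with $\nabla^2U\succeq I$ is also an example.

**Definition 2.2.** Fix a partition of $\{1,\dots,m\}$ into three blocks whose sizes differ by at most one. A coupling is *three-block* if the samples within each block are independent.

Such a coupling is never much worse than independent sampling. The Cauchy–Schwarz and Hölder inequalities give, for every $f\in L^2(\eta)$ and $\theta\in\mathbb R$,
$$\mathrm{MSE}(f)\le\frac{3\,\mathrm{Var}_\eta(f)}m,\qquad \mathbb E\,e^{\theta m(\widehat I_f-I_f)}\le\Big(\int e^{3\theta(f-I_f)}d\eta\Big)^{m/3}.\tag{1}$$

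**Theorem 2.3.** Let $\eta$ be a Gaussian contraction, let $L\ge1$, and let $\mathcal V$ be a linear space of functions such that
$$\mathrm{Lip}(f)^2\le L\,\mathrm{Var}_\eta(f)\qquad\text{for all }f\in\mathcal V.\tag{2}$$
For every $m$ there is a three-block coupling with the following properties.

1. For all $f\in\mathcal V$,
$$\mathrm{MSE}(f)\le Ce^{-cm/L}\,\frac{\mathrm{Var}_\eta(f)}{m}.$$
2. If $\mathcal V$ has finite dimension $N$ modulo constants, then
$$\mathbb P\big(\widehat I_f=I_f\text{ for all }f\in\mathcal V\big)\ge1-CN^2L^5e^{-cm/L}.$$

In particular, for $\delta\in(0,\frac12)$ and $m\ge CL\log(NL/\delta)$, the estimator is exact on $\mathcal V$ with probability at least $1-\delta$.

**Remark 2.4.** By (1), the same coupling helps with integrands that are only close to $\mathcal V$. Up to an exponentially small term, $\mathrm{MSE}(f)$ is at most a constant times $\inf_{g\in\mathcal V}\mathrm{Var}_\eta(f-g)/m$. The estimator thus benefits from the best control variate in $\mathcal V$, even when $m$ is far too small to fit one.

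**Remark 2.5.** For the standard Gaussian on $\mathbb R^d$, the Poincaré inequality forces $L\ge N/d$. Section 3 gives natural spaces that attain this order. The ratio can also stay bounded as $N$ grows. Suppose that $f_1,\dots,f_N$ are 1-Lipschitz, that each coordinate is used by at most $r$ of them, and that their covariance matrix is at least $\sigma^2I$. Then their span satisfies (2) with $L=r/\sigma^2$.

*Proof sketch.* Let $\phi$ be an orthonormal feature map for $\mathcal V$, and reveal each sample as the endpoint of a Brownian path. The sum of $\phi$ over a block is then a martingale. If the three blocks have comparable covariance rates, their Gaussian increments can be coupled to add up to zero.

If all paths start together, these rates can be nearly singular and need not be comparable. We therefore stagger the starting times. After a start-up period, paths of all ages are active at once. The expected rate then dominates a multiple of the identity, and the actual rate concentrates around it.

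The start-up error cannot be removed by a block that has already observed it, because that would bias its samples. It can, however, be written as an average of two Gaussian vectors. Each is passed to one of the other blocks, which uses it as ordinary independent noise.

### 2.2 The threshold is nearly sharp

**Proposition 2.6.** For every sufficiently large $L$ there is a function $f:\mathbb R\to\mathbb R$ with $\mathrm{Lip}(f)^2=L\,\mathrm{Var}(f)$ under $N(0,1)$, such that every coupling of $m\le L/(3\log L)$ samples has $\mathrm{MSE}(f)\ge\mathrm{Var}(f)/(2m)$.

A bound on the values of the integrands could not replace (2). If $f$ is the indicator of a set of probability $\frac12$ and $m$ is odd, then every coupling has $\mathrm{MSE}(f)\ge1/(4m^2)$.

### 2.3 *K*-optimal and minimax couplings

Let $K$ be a continuous kernel with $\int K(x,x)\,d\eta(x)<\infty$, and let $\mathcal H_K$ be its reproducing kernel Hilbert space. Choose an orthonormal basis $(e_j)$ of $\mathcal H_K$ that diagonalises the form $\mathrm{Var}_\eta$, and put $\lambda_j=\mathrm{Var}_\eta(e_j)$. The two objectives of Rowland et al. (2018) are
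$$\mathcal E_{\rm avg}=\mathbb E_{f\sim \mathrm{GP}(0,K)}\mathrm{MSE}(f)=\sum_j\mathrm{MSE}(e_j),\qquad \mathcal E_{\max}=\sup_{\|f\|_K\le1}\mathrm{MSE}(f).$$
Their minimisers are the $K$-optimal and minimax couplings, respectively.

**Theorem 2.7.** Let $\eta$ be a Gaussian contraction. Suppose that $\lambda\ge0$ and $L\ge1$ satisfy
$$\mathrm{Lip}(f)^2\le L\big(\mathrm{Var}_\eta(f)+\lambda\|f\|_K^2\big)\qquad\text{for all }f\in\mathcal H_K.\tag{3}$$
Then for every $m$, a single three-block coupling achieves
$$\mathcal E_{\rm avg}\le\frac Cm\Big(\sum_j\min(\lambda_j,\lambda)+e^{-cm/L}\sum_j\lambda_j\Big),\qquad \mathcal E_{\max}\le\frac Cm\Big(\lambda+e^{-cm/L}\max_j\lambda_j\Big).$$

The spectrum is therefore cut off at level $\lambda$ once $m$ exceeds $L$ by a logarithmic factor. Leverage-score methods use the analogue of (3) with $\sup|f-I_f|$ in place of $\mathrm{Lip}(f)$. That constant is always at least the effective dimension $\sum_j\lambda_j/(\lambda_j+\lambda)$. The constant in (3) can be smaller by a factor of order $d$, as the spaces in the next section show.

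## 3 Exact rules with fewer samples than integrands

### 3.1 Polynomials without isotropy

**Theorem 3.1.** Fix $k\ge1$ and $\kappa>1$. Let $\eta$ have density $e^{-U}$ on $\mathbb R^d$, where $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$. If $e^{-d}\le\delta<\frac12$ and
$$m\ge C_{k,\kappa}\,d^{k-1}\log(d/\delta),$$
then some three-block coupling is exact on all polynomials of degree at most $k$, with probability at least $1-\delta$.

Conversely, in every dimension there is such an $\eta$ for which every exact rule, with arbitrary real weights, has at least $\big(\binom{d+k}{k}-1\big)/(d+1)$ nodes.

For $k=2$ this gives $O(d\log d)$ samples from $\eta$ whose empirical mean and covariance are exactly those of $\eta$. It extends orthogonal sampling to targets with no rotational symmetry.

### 3.2 Random Fourier features

Random Fourier features (Rahimi and Recht, 2007) estimate $e^{-|z-z'|^2/2}$ by $\frac1m\sum_i\cos\langle X_i,z-z'\rangle$, where $X_i\sim N(0,I_d)$.

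**Theorem 3.2.** Fix $\varepsilon>0$ and let $n\ge n_0(\varepsilon)$. Let $z_1,\dots,z_n\in\mathbb R^d$ be unit vectors with $|\langle z_a,z_b\rangle|\le n^{-\varepsilon}$ for $a\ne b$, and put $\Lambda=\|\sum_az_az_a^\top\|$. If $\delta\in(0,\frac12)$ and $m\ge C_\varepsilon\, n\Lambda\log(n/\delta)$, then some three-block coupling of standard Gaussians satisfies
$$\frac1m\sum_{i=1}^m\cos\langle X_i,z_a-z_b\rangle=e^{-|z_a-z_b|^2/2}\qquad\text{for all }a,b$$
with probability at least $1-\delta$.

For $n=O(d)$ independent uniform points on the sphere, the hypothesis holds with high probability with $\varepsilon=\frac13$, and $\Lambda=O(1)$. All $\binom n2$ kernel values are then recovered from $O(n\log n)$ frequencies. At least $n/2$ are necessary, because the Gram matrix is nonsingular and its estimate has rank at most $2m$.

## 4 Conclusion

Unbiased, equally weighted samples can reduce variance exponentially on Lipschitz function classes. In high dimensions they can satisfy about $d$ constraints each, up to a logarithm, without help from symmetry.

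These are existence results. We bound the optimal values of the two coupling objectives but do not identify their minimisers. The constants are not optimised, and we do not analyse the cost of the construction, which uses Gaussian smoothings of the feature Jacobian. Finding a practical sampler and removing the logarithmic gaps in Sections 2.2 and 3 remain open.

---

# APPENDIX

## 5 Proofs of results in Section 2

Throughout, $\|\cdot\|$ is the operator norm on matrices and $\preceq$ is the positive semidefinite order.

### 5.1 A dimension-free moment bound

The first lemma is in the spirit of the operator Khintchine inequality (Buchholz, 2001). Its proof is the familiar argument with creation and annihilation operators.

**Lemma 5.1.** Let $Y_i$ be finitely many independent random symmetric matrices with $0\preceq Y_i\preceq\rho I$ and $\sum_i\mathbb EY_i\preceq I$. Put $D=\sum_i(Y_i-\mathbb EY_i)$. For every integer $p\ge1$,
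$$\mathbb ED^{2p}\preceq(2\sqrt{p\rho}+p\rho)^{2p}I .$$

*Proof.* Let $D_i=Y_i-\mathbb EY_i$. Then $\|D_i\|\le\rho$ and $\sum_i\mathbb ED_i^2\preceq\rho I$.

A square-integrable random vector $u$ depending on the $Y_i$ has an orthogonal Hoeffding decomposition $u=\sum_Su_S$. Here $u_S$ depends only on $(Y_i)_{i\in S}$ and has mean zero in each of these variables. Say that $u$ has degree at most $r$ if $u_S=0$ for $|S|>r$.

If $i\notin S$, then $D_iu_S$ lies in the component $S\cup\{i\}$. If $i\in S$, it lies in the sum of the components $S$ and $S\setminus\{i\}$. Multiplication by $D$ is self-adjoint, so it equals $A+A^*+B$, where $B$ preserves each component and
$$(Au)_S=\sum_{i\in S}D_iu_{S\setminus\{i\}}.$$

Suppose that $u$ has degree at most $p-1$. Only indices $i\in S$ contribute to $Bu_S$, so $\|Bu\|_2\le p\rho\|u\|_2$. By Cauchy–Schwarz and independence,
$$\|Au\|_2^2\le p\sum_S\sum_{i\notin S}\mathbb E\langle u_S,(\mathbb ED_i^2)u_S\rangle\le p\rho\|u\|_2^2 .$$
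The same bound holds for $A^*u$ by duality. Hence $Du$ has degree at most one more than $u$, and $\|Du\|_2\le(2\sqrt{p\rho}+p\rho)\|u\|_2$. Apply this $p$ times, starting from a constant vector. ∎

### 5.2 Cancelling three martingales

Call a random sequence $(Q_k,\Delta_k)_k$ *conditionally Gaussian* if, given $Q_k$ and all earlier terms, $\Delta_k\sim N(0,Q_k)$.

**Lemma 5.2.** Let $b>0$, let $T\ge1$ be an integer, and let $P_k\succeq bI$ be deterministic. For $g=1,2,3$, let $(Q^g_k,\Delta^g_k)_{0\le k<17T}$ be conditionally Gaussian, with
$$Q_k^g\preceq8bI\quad(k<T),\qquad \tfrac34P_k\preceq Q_k^g\preceq\tfrac54P_k\quad(k\ge T).$$
Then the three sequences can be coupled so that $\sum_g\sum_k\Delta_k^g=0$ almost surely.

*Proof.* Read $g$ modulo 3.

*Start-up.* Generate the first $T$ terms of the three sequences independently. With fresh standard Gaussian vectors $\beta_k^g$, put
$$W_g^\pm=\sum_{k<T}\Big(\Delta_k^g\pm(8bI-Q_k^g)^{1/2}\beta_k^g\Big).$$
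For either sign, each summand is $N(0,8bI)$ given the past. Thus $W_g^\pm\sim N(0,8bT\,I)$, and $\sum_{k<T}\Delta^g_k=\frac12(W_g^++W_g^-)$.

*Exchange.* The vector $-\frac12(W^+_{g+1}+W^-_{g+2})$ has law $N(0,4bT\,I)$ and is independent of the start-up of sequence $g$. This is also the law of a sum of $16T$ independent $N(0,\frac b4I)$ vectors. Using fresh randomness, sample such vectors conditionally on their sum, so that
$$\sum_{T\le k<17T}Z_k^g=-\tfrac12\big(W^+_{g+1}+W^-_{g+2}\big).$$
For each $g$, the $Z^g_k$ are i.i.d. $N(0,\frac b4I)$ and independent of the start-up of sequence $g$. Summing over $g$ gives
$$\sum_g\sum_{k<T}\Delta_k^g+\sum_g\sum_{k\ge T}Z_k^g=0.\tag{4}$$
Let $\mathcal F$ be the $\sigma$-field generated by everything drawn so far.

*Remaining steps.* For $k\ge T$, draw each $Q_k^g$ from its prescribed conditional law given the past of sequence $g$, using a fresh uniform seed $\upsilon_k^g$. Put $H_g=Q_k^g-\frac b4I$, which is positive definite. We have
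$$H_g+H_{g+1}-H_{g+2}\succeq\tfrac14P_k-\tfrac b4I\succeq0 .$$
Draw conditionally independent vectors $y_g\sim N\big(0,\frac12(H_g+H_{g+1}-H_{g+2})\big)$, and set
$$\Delta_k^g=Z_k^g+y_g-y_{g-1}.$$
The $y$ terms cancel when summed over $g$, so (4) shows that the total is zero.

*Marginal laws.* Given everything drawn before the $y$'s, the vector $y_g-y_{g-1}$ is $N(0,H_g)$. Therefore $\zeta_k^g=H_g^{-1/2}(y_g-y_{g-1})$ is standard Gaussian and independent of all those earlier draws. For fixed $g$, the variables $\upsilon_k^g,\zeta_k^g$ with $k\ge T$ are thus mutually independent and independent of $\mathcal F$.

It follows that the start-up of sequence $g$ and all the variables $Z_k^g,\upsilon_k^g,\zeta_k^g$ are mutually independent. Sequence $g$ is a function of these variables alone. The matrix $Q_k^g$ is determined by the past of the sequence and $\upsilon_k^g$, and
$$\Delta_k^g=Z_k^g+\big(Q_k^g-\tfrac b4I\big)^{1/2}\zeta_k^g .$$
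Given $Q_k^g$ and the past of sequence $g$, this is $N(0,Q_k^g)$. Each sequence therefore has its prescribed law. ∎

### 5.3 Proof of Theorem 2.3

Composing with the contraction preserves (2), so we may take $\eta$ to be standard Gaussian. We first assume $N<\infty$. Choose $\phi:\mathbb R^d\to\mathbb R^N$ whose coordinates form a basis of $\mathcal V$ modulo constants, with mean zero and identity covariance. By (2), its Jacobian satisfies $\|\nabla\phi\|\le\sqrt L$ almost everywhere.

Put
$$n=\lfloor m/3\rfloor,\qquad a=\lfloor n/17\rfloor,\qquad p=\lfloor a/(3200L)\rfloor .$$
If $p=0$, then $m/L$ is bounded by a universal constant, and independent samples satisfy both claims for large enough $C$. We assume $p\ge1$, so that $p\ge cm/L$.

**Step 1: martingale representation.** Let $B$ be a standard Brownian motion on $[0,1]$ in $\mathbb R^d$. Define
$$J(t)=\mathbb E[\nabla\phi(B(1))\mid B(t)],\qquad S(t)=\mathbb E\,J(t)J(t)^\top .$$
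The Clark–Ocone formula states that $\phi(B(1))=\int_0^1J(t)\,dB(t)$. The process $J$ is a bounded continuous martingale. Hence $S$ is continuous and nondecreasing in the order $\preceq$, and
$$J(t)J(t)^\top\preceq LI,\qquad S(t)\preceq LI,\qquad\int_0^1S(t)\,dt=I.\tag{5}$$

**Step 2: the schedule.** Consider one block. Its samples are $X_i=B_i(1)$ for independent Brownian motions $B_i$, with associated processes $J_i$. Assign starting times $s_i$ as follows.

- One sample starts at each of the $16a$ times $0,\frac1a,\dots,16-\frac1a$.
- A further $n-16a\ge a$ samples start at time $16$.
- If the block has $n+1$ samples, the last one starts at time $0$.

At time $u\in[0,17)$, sample $i$ has *age* $u-s_i$, and it is *active* if its age lies in $[0,1)$. Define
$$G(u)=\sum_{i\text{ active}}J_i(u-s_i)J_i(u-s_i)^\top,\qquad R(u)=\mathbb EG(u).$$
For $u\ge1$, the matrix $R(u)$ is the same for all three blocks. We claim that
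$$R(u)\preceq2aI\quad(u<1),\qquad R(u)\succeq\tfrac a2I\quad(u\ge1).\tag{6}$$

For $u<1$, the active ages are spaced $1/a$ apart, apart from the possible extra sample. Monotonicity of $S$ and (5) give $R(u)\preceq a\int_0^1S+2LI\preceq2aI$.

For $1\le u<16$, there is an active age in each interval $[l/a,(l+1)/a)$ with $0\le l<a$. Hence $R(u)\succeq a\int_0^{1-1/a}S$.

For $u=16+t$, the samples started at time 16 contribute at least $aS(t)\succeq a\int_0^tS$. The other active samples have ages $t+\frac1a,t+\frac2a,\dots$. They contribute at least $a\int_t^{t'}S$, where $t'\ge1-\frac1a$ is the largest active age.

In both of the last two cases, (5) gives $R(u)\succeq(a-L)I$. This proves (6).

Now let $P(u)=2aI$ for $u<1$ and $P(u)=R(u)$ for $u\ge1$. Put
$$D(u)=P(u)^{-1/2}\big(G(u)-R(u)\big)P(u)^{-1/2},\qquad M(u)=I+D(u).$$
Lemma 5.1 applies with $\rho=2L/a$. Since $p\rho\le1/1600$, we have $2\sqrt{p\rho}+p\rho\le1/16$. Therefore
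$$\mathbb E\,(8D(u))^{2p}\preceq4^{-p}I\qquad\text{for every }u.\tag{7}$$

**Step 3: discretisation and clipping.** Let $T$ be a multiple of $a$, and let $h=1/T$. For $0\le k<17T$ and $u=kh$, put
$$\Delta_k^\circ=\sum_{i\text{ active}}J_i(u-s_i)\big(B_i(u+h-s_i)-B_i(u-s_i)\big).$$
Let $E=\sum_i\phi(X_i)-\sum_k\Delta_k^\circ$, where the first sum is over the block. The martingale property of $J$ and the Itô isometry give
$$\mathbb E\,EE^\top\preceq m\int_0^1\big(S(t)-S(h\lfloor t/h\rfloor)\big)\,dt\preceq mhL\,I.\tag{8}$$

Given the past at time $u$, the vector $\Delta^\circ_k$ is $N(0,hG)$, where we drop the argument $u$. Also $G\preceq P^{1/2}MP^{1/2}$, with equality when $u\ge1$. We can thus write
$$\Delta_k^\circ=\sqrt h\,P^{1/2}M^{1/2}\xi_k,$$
where $\xi_k$ is conditionally centred Gaussian with covariance at most $I$, and equal to $I$ when $u\ge1$. On the kernel of $M$, we take $\xi_k$ to be fresh standard noise.

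Let $\widehat M$ be obtained by clipping the eigenvalues of $M$ to $[\frac34,\frac54]$. Put
$$\Delta_k=\sqrt h\,P^{1/2}\widehat M^{1/2}\xi_k,\qquad E'=\sum_k(\Delta_k^\circ-\Delta_k),$$
and let $Q_k$ be the conditional covariance of $\Delta_k$. For $x\ge0$ with clipped value $\hat x$,
$$(\sqrt x-\sqrt{\hat x})^2\le|x-\hat x|\le(8|x-1|)^{2p}.$$
The summands of $E'$ are martingale differences, so (7) gives
$$\mathbb E\,E'E'^\top\preceq4^{-p}\sum_khP(kh)\preceq4^{-p}(2a+n+1)I\preceq4^{-p}mI.\tag{9}$$
Here we used that the left Riemann sums of $S$ are at most $I$.

**Step 4: coupling the blocks.** By (6), the sequences $(Q_k,\Delta_k)$ of the three blocks satisfy Lemma 5.2 with $b=ah/2$ and $P_k=hP(kh)$. Couple them by that lemma. Then draw the Brownian paths of each block from their conditional law given that block's sequence. Every block keeps its law, so we obtain a three-block coupling $\mu_T$. It satisfies
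$$\sum_{i=1}^m\phi(X_i)=\sum_{g=1}^3(E_g+E_g').\tag{10}$$
By (8) and (9), for every $w\in\mathbb R^N$,
$$\mathbb E\Big\langle w,\sum_i\phi(X_i)\Big\rangle^2\le18m\,(hL+4^{-p})\,|w|^2 .$$

The set of three-block couplings is weakly compact. Let $\mu$ be a subsequential limit of $\mu_T$ as $T\to\infty$. Integrals of nonnegative continuous functions are weakly lower semicontinuous. Under $\mu$ we therefore have
$$\mathrm{MSE}(f)\le18\cdot4^{-p}\,\mathrm{Var}_\eta(f)/m\qquad(f\in\mathcal V).$$
This proves part 1 for finite $N$.

For general $\mathcal V$, take increasing finite-dimensional subspaces whose union is $L^2(\eta)$-dense in $\mathcal V$, and take a weak limit of their couplings. The bound holds on the union by lower semicontinuity, and it extends to $\mathcal V$ by (1).

**Step 5: exactness.** We show that, for each block,
$$\mathbb P\big(\|D(u)\|>\tfrac14\text{ for some }u\big)\le2N^2Lm^42^{-p}.\tag{11}$$

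Put $v=2^{-p}m^{-3}$. Since $\operatorname{tr}S\le NL$, we can choose $0=t_0<\dots<t_r=1$, with $r\le2NL/v$, so that $\operatorname{tr}S$ increases by at most $v$ on each $[t_q,t_{q+1}]$. Cut $[0,17)$ at all points $t_q+l/a$ with $l\in\mathbb Z$. This gives at most $17ar\le mNL/v$ intervals. On each interval the active set is constant, $P$ is nondecreasing, and each active age stays within one $[t_q,t_{q+1}]$.

Fix an interval, with left endpoint $u_0$. Call an active sample *exceptional* if its matrix $J_i$ moves by more than $1/m$, in Hilbert–Schmidt norm, from its value at time $u_0$ during the interval. By Doob's inequality this has probability at most $m^2v$. By independence, the probability that two or more samples are exceptional is at most $m^6v^2=4^{-p}$.

Suppose that at most one sample is exceptional. Then, throughout the interval,
$$\|G(u)-G(u_0)\|\le L+2\sqrt L\le3L,\qquad\|R(u)-R(u_0)\|\le mv\le L.$$
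Since $P(u)\succeq P(u_0)\succeq\frac a2I$, it follows that
$$\|D(u)\|\le\|D(u_0)\|+8L/a\le\|D(u_0)\|+\tfrac18 .$$
Taking traces in (7) gives $\mathbb P(\|D(u_0)\|>\frac18)\le N4^{-p}$. A union bound over the intervals bounds the left side of (11) by $(mNL/v)(N+1)4^{-p}$, which proves (11).

Outside the event in (11) no clipping takes place, so $E'=0$ for every $T$. By (8), the errors $E_g$ tend to zero in probability. Using (10) and the portmanteau theorem, we find that for every $\epsilon>0$,
$$\mu\Big(\Big|\sum_i\phi(X_i)\Big|>\epsilon\Big)\le6N^2Lm^42^{-p}.$$
Let $\epsilon\to0$. Writing $m^4=L^4(m/L)^4$ and decreasing $c$ gives part 2. ∎

### 5.4 Proof of Proposition 2.6

Take $f(x)=(x-t)_+$, and let $q=\mathbb P(X>t)$ for $X\sim N(0,1)$. As $t\to\infty$, the standard Gaussian tail estimates give
$$\mathbb Ef\sim q/t,\qquad\mathbb Ef^2\sim2q/t^2,\qquad t^2\sim2\log(1/q).$$
The quantity $L=1/\mathrm{Var}(f)$ is continuous in $t$ and tends to infinity, and $1/q\sim L/\log L$. For large $L$, the condition $m\le L/(3\log L)$ therefore implies $m\le1/(2q)$.

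Since $f\ge0$, every coupling satisfies $\mathbb E(\sum_if(X_i))^2\ge m\,\mathbb Ef^2$. Hence
$$m\,\mathrm{MSE}(f)\ge\mathbb Ef^2-m(\mathbb Ef)^2\ge\big(\tfrac34-o(1)\big)\mathbb Ef^2\ge\tfrac12\mathrm{Var}(f).\qquad∎$$

### 5.5 Proof of Theorem 2.7

For $f$ in the span of $e_1,\dots,e_r$, define
$$\tilde f(x,z)=f(x)+\sqrt\lambda\sum_{j\le r}\langle f,e_j\rangle_K\,z_j .$$
The distribution $\eta\otimes N(0,I_r)$ is a Gaussian contraction. Under it,
$$\mathrm{Var}(\tilde f)=\mathrm{Var}_\eta(f)+\lambda\|f\|_K^2,\qquad\mathrm{Lip}(\tilde f)^2\le\mathrm{Lip}(f)^2+\lambda\|f\|_K^2\le2L\,\mathrm{Var}(\tilde f).$$
Apply Theorem 2.3 to these functions and discard the $z$-coordinates. By (1), the linear function $\tilde f-f$ has mean squared error at most $3\lambda\|f\|_K^2/m$. Therefore
$$\mathrm{MSE}(f)\le\frac Cm\Big(\lambda\|f\|_K^2+e^{-cm/L}\,\mathrm{Var}_\eta(f)\Big).\tag{12}$$

If $\mathcal H_K$ is infinite-dimensional, take a weak limit as $r\to\infty$. Convergence in $\mathcal H_K$ implies convergence in $L^2(\eta)$, so (12) extends to all of $\mathcal H_K$ as in Step 4.

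The bound on $\mathcal E_{\max}$ follows at once. For $\mathcal E_{\rm avg}$, bound $\mathrm{MSE}(e_j)$ by (12) when $\lambda_j>\lambda$ and by (1) otherwise, and sum over $j$. ∎

## 6 Proofs of results in Section 3

### 6.1 Proof of Theorem 3.1

Constants in this proof may depend on $k$ and $\kappa$. Translate so that $U$ is minimised at the origin. Integration by parts gives $\mathbb E|X|^2\le\mathbb E\langle\nabla U(X),X\rangle=d$ for $X\sim\eta$.

**Step 1: a reverse Poincaré inequality.** We show by induction on $j$ that every polynomial $f$ of degree at most $j$ satisfies
$$\mathbb E|\nabla f|^2\le A_j\mathrm{Var}_\eta(f),\qquad\text{where }A_0=1,\quad A_j=2(2A_{j-1}+\kappa).\tag{13}$$

The case $j=0$ is trivial. For $j\ge1$, put $t=2A_{j-1}$. Let $\nu$ be the conditional law of $X$ given $X+t^{-1/2}Z$, where $Z$ is an independent standard Gaussian. It has a density $e^{-U_\nu}$ with $tI\preceq\nabla^2U_\nu\preceq(t+\kappa)I$.

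For a unit vector $w$, integration by parts gives
$$\mathbb E_\nu\partial_wf=\mathrm{Cov}_\nu(f,\partial_wU_\nu),\qquad \mathrm{Var}_\nu(\partial_wU_\nu)=\mathbb E_\nu\partial_w^2U_\nu\le t+\kappa.$$
Thus $|\mathbb E_\nu\nabla f|^2\le(t+\kappa)\mathrm{Var}_\nu(f)$. The Poincaré inequality for $\nu$, with constant $1/t$, now gives
$$\mathbb E_\nu|\nabla f|^2\le(t+\kappa)\mathrm{Var}_\nu(f)+t^{-1}\mathbb E_\nu\|\nabla^2f\|_{\rm HS}^2 .$$
Average over $\nu$ and apply the induction hypothesis to each partial derivative of $f$. This yields $\mathbb E|\nabla f|^2\le(t+\kappa)\mathrm{Var}_\eta(f)+\frac12\mathbb E|\nabla f|^2$, which is (13).

**Step 2: pointwise bounds.** Let $g$ be a vector-valued polynomial of degree at most $j\le k$, and let $r\ge2\sqrt d$. The ball of radius $r$ has probability at least $\frac34$, so it contains a point where $|g|\le2\|g\|_{L^2(\eta)}$. Hence
$$\sup_{|x|\le r}|g|\le2\|g\|_{L^2(\eta)}+2r\sup_{|x|\le r}\|\nabla g\|_{\rm HS}.$$
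Induction on $j$, using (13), gives $\sup_{|x|\le r}|g|\le Cr^j\|g\|_{L^2(\eta)}$. Taking $g=\nabla f$ with $\deg f\le k$, we obtain
$$\sup_{|x|\le r}|\nabla f|\le Cr^{k-1}\mathrm{Var}_\eta(f)^{1/2}\qquad(r\ge2\sqrt d).\tag{14}$$

**Step 3: a truncation that preserves means.** Put $r^2=C_1(d+\log(m/\delta))$, with $C_1$ large. Gaussian concentration, transferred by the contraction, gives
$$\mathbb P(|X|>r)\le e^{-r^2/8}\le\delta/(2m).$$
Let $\pi$ be the nearest-point projection onto the ball of radius $r$, and let $\psi(x)=(|x|-r)_+$. Define
$$\tilde f=f\circ\pi+c_f\psi,\qquad c_f=\frac{\mathbb E(f-f\circ\pi)}{\mathbb E\psi}.$$
The map $f\mapsto\tilde f$ is linear and preserves means, and $\tilde f=f$ on the ball.

Normalise so that $\mathrm{Var}_\eta(f)=1$. By (14), $|f-f\circ\pi|\le C|x|^{k-1}\psi$. For a unit vector $w$ and $s\ge2\sqrt d$, the logarithmic derivative of $s^{d-1}e^{-U(sw)}$ is at most $d/s-s\le-1$. The density of $\psi(X)$ on $(0,\infty)$ is therefore $e^{-s}$ times a nonincreasing function.

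Consequently, $\psi(X)$ conditioned to be positive is stochastically dominated by a standard exponential variable. Its size-biased law is dominated by a Gamma variable of shape 2. These two facts give
$$|c_f|\le Cr^{k-1},\qquad\mathrm{Lip}(\tilde f)\le Cr^{k-1},\qquad\|f-\tilde f\|_{L^2(\eta)}\le Cr^{k-1}e^{-r^2/16}\le\tfrac12,$$
where the last inequality holds for large $C_1$. In particular, $\mathrm{Var}_\eta(\tilde f)\ge\frac14$.

The functions $\tilde f$ thus satisfy (2) with $L=Cr^{2k-2}$ and $N\le(d+1)^k$. By Theorem 2.3, they are all integrated exactly with probability at least $1-\delta/2$, provided that $m\ge CL\log(NL/\delta)$.

We check this condition using $\log(1/\delta)\le d$. If $\log m\le d$, it follows from $m\ge C_{k,\kappa}d^{k-1}\log(d/\delta)$. If $\log m>d$, it follows from $m\ge C(\log m)^k$, which holds once $C_{k,\kappa}$ is large.

With probability at least $1-\delta/2$, all samples lie in the ball. When both events occur, $\widehat I_f=\widehat I_{\tilde f}=I_{\tilde f}=I_f$ for every polynomial $f$ of degree at most $k$.

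**Step 4: the lower bound.** Let $\eta_0$ be the centred Gaussian with precision matrix $\frac{1+\kappa}2I$, and let $N=\binom{d+k}k-1$. The monomials are linearly independent. We can therefore choose smooth compactly supported functions $g_1,\dots,g_N$ with $\eta_0$-mean zero that are dual in $L^2(\eta_0)$ to the nonconstant monomials of degree at most $k$.

For small $\theta\in\mathbb R^N$, the distribution $(1+\sum_j\theta_jg_j)\eta_0$ satisfies the Hessian bounds. Its moment vector is that of $\eta_0$ plus $\theta$, so these moment vectors fill an open subset of $\mathbb R^N$. The moment vectors of weighted $m$-point rules form a smooth image of $\mathbb R^{m(d+1)}$, which is a null set if $m(d+1)<N$. Some $\theta$ therefore avoids all such rules. ∎

### 6.2 Proof of Theorem 3.2

For a pair $e=(a,b)$ with $a<b$, put $u_e=z_a-z_b$. Let $f(x)=\sum_e\alpha_e\cos\langle u_e,x\rangle$. Since $\sum_eu_eu_e^\top\preceq n\sum_az_az_a^\top$,
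$$\mathrm{Lip}(f)^2=\sup_x\Big|\sum_e\alpha_e\sin\langle u_e,x\rangle\,u_e\Big|^2\le n\Lambda|\alpha|^2.\tag{15}$$

For a standard Gaussian $X$,
$$\mathrm{Cov}\big(\cos\langle u,X\rangle,\cos\langle u',X\rangle\big)=e^{-(|u|^2+|u'|^2)/2}\big(\cosh\langle u,u'\rangle-1\big).$$
Put $\beta_e=\alpha_e\exp(-|u_e|^2/2)$, so that $|\beta|\ge\exp(-2)|\alpha|$. Expanding the hyperbolic cosine gives
$$\mathrm{Var}(f)=\sum_{l\ge1}\frac1{(2l)!}\Big|\sum_e\beta_eu_e^{\otimes2l}\Big|^2.\tag{16}$$

Fix an even integer $l\ge3/\varepsilon$, and define unit tensors $y_e=z_a^{\otimes l}\otimes z_b^{\otimes l}$. For large $n$,
$$\langle u_e^{\otimes2l},y_e\rangle=(1-\langle z_a,z_b\rangle)^{2l}\ge\tfrac12 .$$
If $e'\ne e$, then one of $a,b$ does not belong to $e'$. Hence
$$|\langle u_{e'}^{\otimes2l},y_e\rangle|\le(4n^{-\varepsilon})^l\le4^ln^{-3},\qquad|\langle y_{e'},y_e\rangle|\le n^{-3}.$$

There are fewer than $n^2$ pairs, so the off-diagonal parts of both matrices have operator norm at most $4^l/n$. For $n\ge n_0(\varepsilon)$, it follows that
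$$\Big\langle\sum_e\beta_eu_e^{\otimes2l},\sum_e\beta_ey_e\Big\rangle\ge\tfrac14|\beta|^2,\qquad\Big|\sum_e\beta_ey_e\Big|\le2|\beta| .$$
Thus $|\sum_e\beta_eu_e^{\otimes2l}|\ge|\beta|/8$, and (16) gives $\mathrm{Var}(f)\ge c_\varepsilon|\alpha|^2$.

Together with (15), this shows that the span of the cosines satisfies (2) with $L=C_\varepsilon n\Lambda$. Its dimension is less than $n^2$, and $1\le\Lambda\le n$, so $\log(NL/\delta)\le C_\varepsilon\log(n/\delta)$. Theorem 2.3 completes the proof. ∎
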